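\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bV}{\mathbf V}
\newcommand{\CK}{C_{\mathcal K}}
\newcommand{\Rl}{\mathcal R_\ell}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\M}{\mathfrak M}

\title{\bf A Short Proof of the Risk Bounds for Neural-Network Outcome Weighted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcome weighted learning estimates an individualized treatment rule by minimizing a weighted classification loss. For rules given by ReLU networks with one hidden layer, \citet{wang2026nn} proved a width-free estimation bound and an oracle inequality that yields convergence rates. The usual proof of such bounds has two probabilistic ingredients, symmetrization and the Rademacher contraction inequality. We replace both by one elementary observation: when a data point is added, the maximizer of a monotone criterion can only move upward at that point. Averaging over a Poisson sample size turns this observation into a comparison inequality that removes both the loss and the activation. The proof is self-contained and uses no second sample, random signs, or induction. It covers all Lipschitz losses and both the ridge and variable-selection classes. The constant $8$ in the ridge bound becomes $5$, and $3$ for the logistic and hinge losses.
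\end{abstract}

\noindent{\it Keywords:} Convergence rate; Individualized treatment rule; Oracle inequality; Poissonization; Variable selection; Variation norm

\section{Introduction}

Patients with the same diagnosis may benefit from different therapies, and an individualized treatment rule uses their covariates to choose among them. Outcome weighted learning (OWL) fits such a rule as a classifier of the assigned treatment, with each patient weighted by the ratio of outcome to propensity \citep{zhao2012}. Calibration inequalities bound the loss in clinical value in terms of an excess surrogate risk \citep{wang2026general}, so the statistical problem is to control that risk.

\citet{wang2026nn} did so for neural-network OWL (NNOWL). The main result there is the oracle inequality in Theorem~3.5, together with the estimation bound in Theorem~3.4 on which it rests. Theorems~3.8 and~3.9 are the counterparts for variable selection. The analysis adapts \citet{bach2024} and is described as using concentration and Rademacher complexity. Earlier bounds of this kind for networks include those of \citet{bartlett2002}, \citet{neyshabur2015}, and \citet{bach2017}.

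The shortest earlier proof that we know has two probabilistic parts. Symmetrization introduces a second sample and then random signs. The contraction inequality \citep[Theorem~4.12]{ledoux1991} then removes the loss and the activation. Its simplest proof, due to \citet{meir2003} and extended by \citet{maurer2016}, is an induction over the observations, each step of which rearranges a supremum over pairs of functions. Recently, \citet{khribch2026} avoided symmetrization for sums with independent centered coefficients by using convex order. Our comparison is of a different kind and acts directly on a centered sum of losses.

This article makes three contributions. First, we prove a comparison lemma that does the work of both symmetrization and contraction, by following a single maximizer as one observation is added. Second, we deduce all four theorems of \citet{wang2026nn} in one argument, under the original hypotheses and with smaller constants. Third, for nonincreasing losses, including the logistic loss used in NNOWL, we obtain constants below those of the one-sided Rademacher argument.

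The ingredients of the lemma have a history. Poisson sample sizes in empirical process theory go back to \citet{kac1949}. Our shift of a summation index is an instance of the Mecke equation \citep[Theorem~4.1]{last2017}. Comparing optimizers before and after one observation is familiar from stability analysis \citep{bousquet2002} and online learning \citep{kalai2005}. What appears to be new is their combination with monotonicity in Lemma~\ref{lem:monotone}. The reduction from networks to single neurons, and the balancing of estimation against approximation, follow the network papers cited above.

Section~\ref{sec:method} defines the estimators and the Poisson process. Section~\ref{sec:theory} states the results and compares the two proofs, and Section~\ref{sec:conclusion} concludes. The Supplementary Material, included below, gives every proof in full.

\section{Methodology}\label{sec:method}

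We first put the ridge and variable-selection estimators in a common form, and then introduce the quantity used to analyze them.

\subsection{Neural-Network Formulation of OWL}\label{sec:setting}

A patient has covariates $\bX\in\mathbb R^d$, treatment $A\in\{-1,1\}$, and reward $R\ge0$. With propensity $\pi$, put $\eta=R/\pi(A,\bX)$, and let $P$ be the law of $Z=(\bX,A,\eta)$. The data $Z_1,\dots,Z_n$ are independent with law $P$. For a loss $\ell$, the surrogate risk is $\Rl(f)=\E[\eta\,\ell(Af(\bX))]$. Its infimum over measurable $f$ is $\Rl^*$, and $f_*$ denotes a minimizer when there is one. An empirical risk minimizer over a class minimizes $\sum_{i\le n}\eta_i\ell(A_if(\bX_i))$ in that class. Such minimizers are taken to exist and to be measurable.

Let $(q,q')=(2,2)$ for NNOWL-Ridge and $(q,q')=(1,\infty)$ for the variable-selection estimator NNOWL-VS. Throughout, we make the assumptions of \citet{wang2026nn}: for positive constants $G$, $B$, and $C_X$,
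\begin{equation}\label{eq:assumptions}
\ell\text{ is $G$-Lipschitz},\qquad \eta\le B\quad\text{and}\quad\|\bX\|_{q'}\le C_X\quad\text{almost surely}.
\end{equation}
All functions are restricted to the points $z=(\bx,a,\eta)$ that satisfy these bounds.

Write $\sigma(u)=\max(u,0)$, fix $\CK>0$, and put $C=C_X+\CK$. A dictionary is a nonempty compact subset $\cK$ of
\[
\cK_q=\{(\bw,b):\|\bw\|_q\le1,\ |b|\le\CK\}.
\]
It determines the variation norm
\[
V_1(f)=\inf\Big\{|\nu|(\cK):f(\bx)=\int_{\cK}\sigma(\bw^\top\bx+b)\,d\nu(\bw,b)\Big\},
\]
where $\nu$ ranges over finite signed measures. Let $\cF_1=\{f:V_1(f)<\infty\}$ and $\cB_D=\{f:V_1(f)\le D\}$. By H\"older's inequality, $\|f\|_\infty\le CV_1(f)$.

The dictionaries of \citet{wang2026nn} are
\begin{equation}\label{eq:dictionaries}
\{\|\bw\|_2^2+b^2/\CK^2=1\},\quad
\{\|\bw\|_2=1,\ |b|\le\CK\},\quad
\{\|\bw\|_1+|b|/\CK=1\}.
\end{equation}
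The first two lie in $\cK_2$ and the third in $\cK_1$. For every width $m$, the networks $\sum_{j\le m}\zeta_j\sigma(\bw_j^\top\bx+b_j)$ with $(\bw_j,b_j)\in\cK$ and $\|\zeta\|_1\le D$ form a subset of $\cB_D$.

\subsection{Poisson Sample Size}

Extend the data to an independent sequence $Z_1,Z_2,\dots$ with law $P$, and let $N$ be an independent Poisson variable with mean $n$. Writing $Ph=\int h\,dP$, define
\[
S_k(h)=\sum_{i=1}^k h(Z_i)-nPh\quad(k\ge0),
\qquad
\M(\cH)=\E\sup_{h\in\cH}S_N(h).
\]
The centering does not vary with $k$, so $S_k(h)-S_{k-1}(h)=h(Z_k)$. The variable $N$ appears only in the analysis; the estimator always uses exactly $n$ observations.

Every class $\cH$ below is a nonempty set of measurable functions that is bounded and separable in the supremum norm. For $\cB_D$, separability holds because its elements are continuous on a compact set, and it passes to Lipschitz images. Thus the suprema are measurable, and by monotone convergence $\M(\cH)$ is the supremum of $\M$ over the finite subclasses of $\cH$.

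\section{Theoretical Results}\label{sec:theory}

We state the comparison lemma first, then the risk bounds, and finally the rates that follow from them.

\subsection{Monotone Comparison}

For a measurable function $\psi(z,u)$, write $\psi h$ for the function $z\mapsto\psi(z,h(z))$, and let $\psi\cH=\{\psi h:h\in\cH\}$.

\begin{lemma}\label{lem:monotone}
Suppose that each map $\psi(z,\cdot)$ is nondecreasing, is $1$-Lipschitz, and vanishes at zero. Then $\M(\psi\cH)\le\M(\cH)$.
\end{lemma}

The idea is that a new observation pushes the maximizer of $S_k(\psi h)$ upward at the observed point. It therefore pushes the remainder $h-\psi h$ upward as well, so a function chosen to overfit $\psi h$ also overfits the remainder on average.

The random sample size is what makes this exact. With $S_n$ in place of $S_N$, the lemma fails for the constants $\cH=\{0,1\}$ and $\psi(z,u)=u\,\mathbb I(z\in E)$, where $0<P(E)<1$: the left side is positive and the right side is zero.

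\subsection{Risk Bounds for NNOWL-Ridge and NNOWL-VS}

Put $L=\log(2(d+1))$ and
\begin{equation}\label{eq:kappa}
\kappa_n=\begin{cases}5C/\sqrt n,&q=2,\\[0.5ex] 9C\sqrt{L/n},&q=1.\end{cases}
\end{equation}
When $\ell$ is nonincreasing, all the results below also hold with $5$ and $9$ replaced by $3$ and $5$, respectively.

\begin{theorem}\label{thm:estimation}
Assume \eqref{eq:assumptions}. If $\hat f$ is an empirical risk minimizer over a nonempty class $\cF\subset\cB_D$, then
\[
\E\Big[\Rl(\hat f)-\inf_{f\in\cF}\Rl(f)\Big]\le GB\kappa_nD.
\]
\end{theorem}

Neither the loss nor the class needs to be convex. For the networks of width $m$ over the first and third dictionaries in \eqref{eq:dictionaries}, this gives Theorems~3.4 and~3.8 of \citet{wang2026nn}, whose constants are $8$ and $8\sqrt2$. Choosing the radius gives the oracle inequality.

\begin{theorem}\label{thm:oracle}
Assume \eqref{eq:assumptions}, let $\hat f_D$ be an empirical risk minimizer over $\cB_D$, and let $\kappa\ge\kappa_n$.
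\begin{enumerate}
\item We have
\[
\inf_{D\ge0}\E[\Rl(\hat f_D)-\Rl^*]
\le\inf_{f\in\cF_1}\{GB\kappa V_1(f)+\Rl(f)-\Rl^*\}.
\]
\item Suppose that $f_*$ exists, and put
\[
\varepsilon=GB\sqrt{2\inf_{f\in\cF_1}\big\{\|f-f_*\|_{L_2(P_X)}^2+\kappa^2V_1(f)^2\big\}}.
\]
There is a deterministic $D\le\varepsilon/(\sqrt2\,GB\kappa)$ such that $\E[\Rl(\hat f_D)-\Rl^*]\le\varepsilon$.
\end{enumerate}
\end{theorem}

The second dictionary in \eqref{eq:dictionaries} and $\kappa=8C/\sqrt n$ give exactly Theorem~3.5 of \citet{wang2026nn}, including its bound on $D$. The third dictionary and $\kappa=8\sqrt2\,C\sqrt{L/n}$ give Theorem~3.9 there, in which we read $V_1$ as the variation norm that defines the $\ell_1$-normalized ball. Taking $\kappa=\kappa_n$ sharpens both risk bounds.

\subsection{Convergence Rates}

Rates follow by the Fourier method of \citet{barron1993} and \citet{breiman1993}. This step is standard, and we include it to complete the path from the assumptions to the rates. The Sobolev norm is $\|g\|_{H^t}^2=\int(1+\|\omega\|_2^2)^t|\hat g(\omega)|^2\,d\omega$, where $\hat g$ is the unitary Fourier transform. We use the continuous version of $g$ whenever it has one.

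\begin{proposition}\label{prop:rates}
Assume \eqref{eq:assumptions}, and use a dictionary from \eqref{eq:dictionaries} with $\CK\ge C_X$. Let $f_*(\bx)=g(\bV^\top\bx)$ with $g\in H^t(\mathbb R^r)$ and $t>0$, where the $r$ columns of $\bV$ are orthonormal, and are coordinate vectors if $q=1$. Put $s=r/2+5/2$. If $t<s$, assume that $\bV^\top\bX$ has a density bounded by $\bar p$. Then, for some $D$,
\[
\E[\Rl(\hat f_D)-\Rl^*]\le
\begin{cases}
cGB\|g\|_{H^s}\,\kappa_n,&t\ge s,\\[0.5ex]
(c+\sqrt{\bar p})\,GB\|g\|_{H^t}\,\kappa_n^{t/s},&t<s,
\end{cases}
\]
where $c$ depends only on $r$ and $\CK$.
\end{proposition}

For $t<s$, the rates are $n^{-t/(r+5)}$ for NNOWL-Ridge and $(L/n)^{t/(r+5)}$ for NNOWL-VS. These are the exponents in Propositions~3.6, 3.7(1), and~3.10 of \citet{wang2026nn}. We state the condition $\CK\ge C_X$ explicitly because otherwise, for $d=1$ and the second dictionary, every network is affine on $[\CK,C_X]$. The two theorems do not need this condition. If $f_*$ is itself a finite network, Theorem~\ref{thm:estimation} with $D=V_1(f_*)$ gives the bound $GB\kappa_nV_1(f_*)$ directly.

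\subsection{Comparison with the Rademacher Proof}

Both proofs pass from losses to networks, from networks to neurons, and from neurons to affine functions. They differ in what justifies these passages. The Rademacher proof needs one theorem to introduce random signs and a second, proved by induction, to compare the signed sums. Here Lemma~\ref{lem:monotone} suffices. Its proof adds two optimality inequalities and uses the identity $k\Pr(N=k)=n\Pr(N=k-1)$.

This replacement has two small costs. Passing from $n$ to $N$ uses $\E|N-n|\le\sqrt n$ and adds $1$ to the constant. A nonmonotone loss must be split into two monotone parts, which costs a factor $2$. On the other hand, the factor $2$ from symmetrization disappears. Table~\ref{tab:constants} shows the outcome. The Rademacher column uses the one-sided inequalities, with a factor $2$ for symmetrization and another for the signs of the output weights. Our constants are smaller than these for nonincreasing losses and larger for general losses.

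\begin{table}[htbp]
\centering
\caption{Numerical constant in the estimation bound, normalized as in \eqref{eq:kappa}.}
\label{tab:constants}
\small
\begin{tabular}{lcccc}
\toprule
&&&\multicolumn{2}{c}{Theorem~\ref{thm:estimation}}\\
\cmidrule(l){4-5}
Estimator&\citet{wang2026nn}&Rademacher&General $\ell$&Nonincreasing $\ell$\\
\midrule
NNOWL-Ridge&$8$&$4$&$5$&$3$\\
NNOWL-VS&$8\sqrt2$&$4\sqrt2$&$9$&$5$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}

The risk bounds for NNOWL follow from the direction in which a maximizer moves when one observation is added. No bound on the size of the movement is required, which is why the argument applies to nonconvex classes and unstable minimizers. The choice between ridge and variable-selection constraints enters only in the last calculation, for affine functions. Our results concern the constrained empirical minimizers; the kernel estimator and the gradient-flow results of \citet{wang2026nn} are separate questions and are not treated here.

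\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection*{S.1\quad Proof of Lemma~\ref{lem:monotone}}

It suffices to treat a finite class $\cH$, which we list in a fixed order. For $k\ge0$, let $h_k$ be the first element that maximizes $S_k(\psi h)$. For $k\ge1$,
\[
\psi h_k(Z_k)-\psi h_{k-1}(Z_k)
=\{S_k(\psi h_k)-S_k(\psi h_{k-1})\}
+\{S_{k-1}(\psi h_{k-1})-S_{k-1}(\psi h_k)\}.
\]
Both braces are nonnegative. If both vanish, then $h_k$ and $h_{k-1}$ are maximizers at both steps, so they coincide. Otherwise the left side is positive. Since $\psi(Z_k,\cdot)$ is nondecreasing, in either case
\[
h_k(Z_k)\ge h_{k-1}(Z_k).
\]
The map $u\mapsto u-\psi(z,u)$ is also nondecreasing, because $\psi(z,\cdot)$ is $1$-Lipschitz. Hence $g_k=h_k-\psi h_k$ satisfies $g_k(Z_k)\ge g_{k-1}(Z_k)$. Now $g_k$ depends symmetrically on $Z_1,\dots,Z_k$, and $g_{k-1}$ is independent of $Z_k$. Therefore
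\[
\E\sum_{i=1}^kg_k(Z_i)=k\,\E g_k(Z_k)\ge k\,\E g_{k-1}(Z_k)=k\,\E[Pg_{k-1}].
\]
Multiply by $\Pr(N=k)$ and sum over $k\ge1$; the sums converge absolutely because the $g_k$ are uniformly bounded. Since $k\Pr(N=k)=n\Pr(N=k-1)$, we obtain $\E\sum_{i\le N}g_N(Z_i)\ge n\,\E[Pg_N]$, that is, $\E S_N(g_N)\ge0$. Thus
\[
\M(\psi\cH)=\E S_N(\psi h_N)\le\E S_N(h_N)\le\M(\cH).\tag*{$\square$}
\]

\subsection*{S.2\quad Proof of Theorem~\ref{thm:estimation}}

Define the classes of network margins and affine margins by
\[
\cH=\{z\mapsto af(\bx):f\in\cB_D\},\qquad
\cU=\{z\mapsto a(\bw^\top\bx+b):(\bw,b)\in\cK_q\}.
\]
Both are closed under negation. Put $\varphi(z,u)=\eta\{\ell(0)-\ell(u)\}/(GB)$, which is $1$-Lipschitz in $u$ and vanishes at $u=0$.

\medskip\noindent\emph{The empirical minimizer.}
Let $h_f(z)=\varphi(z,af(\bx))$. Then $\Rl(f)=\Rl(0)-GB\,Ph_f$, and $|h_f|\le CD$ for $f\in\cB_D$. Since $\hat f$ maximizes $\sum_{i\le n}h_f(Z_i)$ over $\cF$, every fixed $f\in\cF$ satisfies
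\[
\frac{n}{GB}\{\Rl(\hat f)-\Rl(f)\}
\le S_n(h_{\hat f})-S_n(h_f)
\le S_N(h_{\hat f})+CD|N-n|-S_n(h_f).
\]
We have $\E S_n(h_f)=0$ and $\E|N-n|\le\sqrt n$, so
\begin{equation}\label{eq:basic}
\E\Big[\Rl(\hat f)-\inf_{f\in\cF}\Rl(f)\Big]\le\frac{GB}{n}\big\{\M(\varphi\cH)+CD\sqrt n\big\}.
\end{equation}

\medskip\noindent\emph{The loss.}
If $\ell$ is nonincreasing, Lemma~\ref{lem:monotone} gives $\M(\varphi\cH)\le\M(\cH)$. In general, the lemma applies to each of $\varphi_\pm(z,u)=\{u+\varphi(z,\pm u)\}/2$. Since $\varphi h=\varphi_+h+\varphi_-(-h)$ and $-\cH=\cH$, it gives $\M(\varphi\cH)\le2\M(\cH)$.

\medskip\noindent\emph{The hidden layer.}
For $\tau=\pm1$, let $\psi_\tau(z,u)=\tau a\,\sigma(\tau au)$. This equals $\max(u,0)$ or $\min(u,0)$ according to the sign of $\tau a$, so the lemma applies. Because $\cK_q=-\cK_q$, the class $\psi_\tau\cU$ consists of the functions $\tau a\,\sigma(\bw^\top\bx+b)$ with $(\bw,b)\in\cK_q$. In particular, it contains zero. Applying $S_N$ under the integral that represents $f$ gives
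\[
\sup_{h\in\cH}S_N(h)
\le D\sup_{(\bw,b)\in\cK_q}\big|S_N\big(a\,\sigma(\bw^\top\bx+b)\big)\big|
\le D\sum_{\tau=\pm1}\ \sup_{h\in\psi_\tau\cU}S_N(h).
\]
Hence $\M(\cH)\le2D\,\M(\cU)$. By \eqref{eq:basic},
\begin{equation}\label{eq:linear}
\E\Big[\Rl(\hat f)-\inf_{f\in\cF}\Rl(f)\Big]\le\frac{GBD}{n}\big\{4\M(\cU)+C\sqrt n\big\},
\end{equation}
with $2$ in place of $4$ if $\ell$ is nonincreasing.

\medskip\noindent\emph{Affine functions, $q=2$.}
Conditioning on $N$ gives $\E S_N(h)^2=nP(h^2)$. By the Cauchy--Schwarz inequality,
\[
\M(\cU)=\E\Big\{\sum_{j=1}^dS_N(ax_j)^2\Big\}^{1/2}+\CK\,\E|S_N(a)|\le C\sqrt n.
\]
With \eqref{eq:linear}, this proves the ridge bound with constants $5$ and $3$.

\medskip\noindent\emph{Affine functions, $q=1$.}
Let $\mathcal G$ consist of the $2(d+1)$ functions $\pm a$ and $\pm ax_j/C_X$, all bounded by $1$. H\"older's inequality gives $\M(\cU)\le C\,\M(\mathcal G)$. For $g\in\mathcal G$ and $0<\lambda\le1$, conditioning on $N$ gives
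\[
\E e^{\lambda S_N(g)}=\exp\{nP(e^{\lambda g}-1-\lambda g)\}\le e^{n\lambda^2}.
\]
By Jensen's inequality, $e^{\lambda\M(\mathcal G)}\le2(d+1)e^{n\lambda^2}$. If $L\le n$, the choice $\lambda=\sqrt{L/n}$ gives $\M(\mathcal G)\le2\sqrt{nL}$. If $L>n$, the same bound follows from $S_N(g)\le N+n$. Since $L\ge\log4>1$, inequality \eqref{eq:linear} now gives the constants $9$ and $5$.\hfill$\square$

\subsection*{S.3\quad Proof of Theorem~\ref{thm:oracle}}

Theorem~\ref{thm:estimation} gives
\begin{equation}\label{eq:oracle}
\E[\Rl(\hat f_D)-\Rl^*]\le GB\kappa D+\Rl(f)-\Rl^*\qquad(f\in\cB_D).
\end{equation}
Taking $D=V_1(f)$ proves part~1.

For part~2, we may assume that $\varepsilon<\infty$. Take a minimizing sequence $f_j$ in its definition, and pass to a subsequence along which $V_1(f_j)\to D$ and $\|f_j-f_*\|_{L_2(P_X)}\to\delta$. Then
\[
\varepsilon=GB\sqrt{2(\delta^2+\kappa^2D^2)},
\]
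so $D\le\varepsilon/(\sqrt2\,GB\kappa)$. Whenever $V_1(f_j)>D$, multiply $f_j$ by $D/V_1(f_j)$. This puts it in $\cB_D$ and changes it uniformly by at most $C\{V_1(f_j)-D\}$, which tends to zero. By \eqref{eq:assumptions},
\begin{equation}\label{eq:lipschitz}
\Rl(f)-\Rl^*\le GB\|f-f_*\|_{L_2(P_X)}.
\end{equation}
Applying \eqref{eq:oracle} to the rescaled sequence and letting $j\to\infty$ bounds the expected excess risk by $GB(\kappa D+\delta)\le\varepsilon$.\hfill$\square$

\subsection*{S.4\quad Proof of Proposition~\ref{prop:rates}}

Here $c$ denotes constants that depend only on $r$ and $\CK$. For each dictionary in \eqref{eq:dictionaries}, homogeneity shows that a neuron with $\|\bw\|_q=1$ and $|b|\le\CK$ is a dictionary neuron multiplied by at most $2$. For $\omega\ne0$, write $\bV\omega=\alpha\bw$, with $\|\bw\|_q=1$ and $0<\alpha\le\sqrt r\,\|\omega\|_2$. Then $u=\bw^\top\bx$ lies in $[-\CK,\CK]$. Taylor's formula for $\chi(u)=\cos(\alpha u+\theta)$ reads
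\[
\chi(u)=\chi(-\CK)\frac{\sigma(\CK+u)+\sigma(\CK-u)}{2\CK}
+\chi'(-\CK)\,\sigma(\CK+u)
+\int_{-\CK}^{\CK}\chi''(b)\,\sigma(u-b)\,db.
\]
This represents $\cos(\omega^\top\bV^\top\bx+\theta)$ by a measure of total variation at most $c(1+\|\omega\|_2^2)$. For real $v\in H^s(\mathbb R^r)$, integrate these representations in the Fourier inversion formula. Since $2(s-2)>r$, the Cauchy--Schwarz inequality gives
\[
V_1\big(v(\bV^\top\cdot)\big)\le c\int(1+\|\omega\|_2^2)\,|\hat v(\omega)|\,d\omega\le c\|v\|_{H^s}.
\]

If $t\ge s$, apply \eqref{eq:oracle} with $f=f_*$, $D=V_1(f_*)$, and $\kappa=\kappa_n$. If $t<s$, let $\hat v$ equal $\hat g$ where $(1+\|\omega\|_2^2)^{1/2}\le T$ and zero elsewhere. For every $T>0$,
\[
\|v\|_{H^s}\le T^{s-t}\|g\|_{H^t},\qquad
\|v-g\|_{L_2(\mathbb R^r)}\le T^{-t}\|g\|_{H^t}.
\]
With $f=v(\bV^\top\cdot)$ and $D=V_1(f)$, inequalities \eqref{eq:oracle} and \eqref{eq:lipschitz} bound the expected excess risk by $GB\|g\|_{H^t}(c\kappa_nT^{s-t}+\sqrt{\bar p}\,T^{-t})$. Take $T=\kappa_n^{-1/s}$.\hfill$\square$

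\end{document}
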